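# The Extra Capacity Needed for Age-Optimal Updates of Asynchronous Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** For synchronized update flows, one causal policy is known to be (near) optimal for all symmetric, non-decreasing age penalties at once. We determine, up to a constant factor, how much extra capacity restores this guarantee without synchronization. Suppose the scheduler knows a split of the $N$ flows into $K$ synchronized classes, and a split into $d$ classes within which fresh packets arrive in generation order. Such splits always exist. Let $\Lambda=\min\{K,d\log_2(2N/d)\}$. With $O(\Lambda)$ packets per transmission, our policies stochastically dominate every one-packet policy under exponential service times, and are near optimal under New-Better-than-Used service times when preempted work is lost. For exponential service times, an $O(\Lambda)$ speed-up without aggregation suffices to dominate each order statistic of the ages. For a fixed service distribution and number of servers, the order $\Lambda$ is necessary in the worst case for all three guarantees.

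## I. Introduction

A monitor or controller that acts on status updates needs them to be recent. If the newest update it holds at time $t$ was generated at time $U(t)$, its *age of information* is $\Delta(t)=t-U(t)$ [4].

Sun, Uysal-Biyikoglu and Kompella [1] studied $N$ flows that share $M$ servers. For one exponential server, they proved that a Maximum Age First (MAF) policy stochastically minimizes every time-dependent, symmetric, non-decreasing penalty of the ages. For New-Better-than-Used (NBU) service times, they proved a similar ordering for the Age of Served Information. It gives an average age within one mean service time of the non-preemptive optimum. These results require all flows to have the same generation and arrival times. Asynchronous arrivals are left open in [1], and the extended version [2] keeps the assumption.

The assumption cannot simply be deleted, since two synchronized groups of flows can already rule out such a policy (Theorem 5). We therefore ask how much capacity one causal policy needs in order to match every policy of the original system, under every penalty. With $\Lambda$ as in the abstract, our contributions are as follows.

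- We introduce the *Nested MAF* rule, which puts at most $L\le 5\Lambda$ packets in each transmission. For synchronized flows, $L=1$. If packets are generated at arbitrary times and reach the queue in generation order, then $L=O(\log N)$. For exponential service times, the rule achieves the full stochastic ordering of [1] against all one-packet policies (Theorem 1).
- For exponential service times, aggregation can be replaced by an $O(\Lambda)$ speed-up. The guarantee then holds for each order statistic of the ages at each time (Theorem 2). The full ordering can require speed-up $N$ (Theorem 6).
- For NBU service times, Nested MAF achieves the near-optimality guarantees of [1] (Theorems 3 and 4). The competing policies may also abort and replicate transmissions, though not resume them. This strengthens the NBU results of [1], [2] even for synchronized flows, where no extra capacity is used.
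- For fixed $M$ and service distribution, a capacity factor $\Omega(\Lambda)$ is necessary in the worst case for each of Theorems 1–3, even if all arrivals are known in advance (Theorem 5).

## II. Related Work

The closest work is [1] and [2]. The latter adds transmission errors, multiple exponential servers, replication and slotted time, all for synchronized flows. Earlier, MAF was shown to minimize the average age in a symmetric network with periodic arrivals [5]. For a single flow, arbitrary arrivals and replication are treated in [3]. For asynchronous stochastic arrivals, [6] and [7] give multiplicative guarantees on the weighted average age. These need no extra capacity, but they concern one objective and give no stochastic ordering.

Comparing a stronger online scheduler with a weaker optimum is the resource augmentation method of [8]. It is widely used in broadcast scheduling, e.g., [9], where one transmission also clears all the demand for an item. Our ranking of flows by their newest packet is analogous to the LRU stack of [10]. The Age of Served Information comes from [1], and the step from it to an additive gap follows [1], [3]. Lemma 5 adapts the weak work-efficiency coupling of [11] used in [1]. What we add are the nested windows, the anchor modes of Section IV-B, and the lower bounds.

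## III. System Model

### A. Notation and Definitions

We write $x_{[i]}$ for the $i$-th largest entry of a vector $\boldsymbol x$, and $\le_{\rm st}$ for the usual stochastic order on random variables or processes. We use two standard facts [12, Theorems 6.B.30 and 6.B.16]. Two processes are ordered if they can be coupled so that one stays below the other almost surely. The order is also preserved by sums of independent variables.

A service time $X$ with tail $\bar F(x)=\Pr[X>x]$ is *NBU* if $\bar F(x+y)\le\bar F(x)\bar F(y)$ for all $x,y\ge0$. We assume $0<\mathbb E[X]<\infty$.

### B. Queueing System Model

There are $N$ flows and $M$ servers. Packet $i$ of flow $n$ has generation time, or *stamp*, $S_{n,i}\in\mathbb R$. It reaches the queue at time $A_{n,i}\ge\max\{0,S_{n,i}\}$, and each bounded interval contains finitely many arrivals. Destination $n$ initially holds a stamp $U_n(0^-)\le0$. These data form the input $\mathcal I$. It is arbitrary and independent of the service process, and all statements are conditional on it.

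Let $W_n(t)$ be the largest of $U_n(0^-)$ and the stamps of flow $n$ that have arrived by time $t$. Arrivals at time $t$ precede scheduling decisions at time $t$.

**Definition 1.** A class $\mathcal C$ of flows is

- *synchronized* if, whenever some $W_n$ with $n\in\mathcal C$ jumps at time $t$, we have $W_n(t)=W_m(t)$ for all $m\in\mathcal C$;
- *ordered* if every such jump satisfies $W_n(t)\ge W_m(t^-)$ for all $m\in\mathcal C$.

A synchronized class is ordered, and a single flow is synchronized. Hence every input can be partitioned into classes of either kind. The flows in [1], [2] form one synchronized class. Flows with non-negative stamps form an ordered class if their packets arrive in generation order, for example with no delay or over a common FIFO link.

Transmissions have i.i.d. durations distributed as $X$. Let $\Pi$ be the set of causal, possibly randomized, policies that send one packet per transmission and start finitely many transmissions in bounded time. They may idle, replicate a packet on several servers, and abort transmissions. Aborted work is lost, which for exponential $X$ is equivalent to keeping it. When $X$ is exponential, we also let each transmission fail independently with probability $q\in[0,1)$. In the NBU results, $q=0$.

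We consider two kinds of extra capacity, neither of which is available to $\Pi$.

- With *frames of size $L$*, one transmission carries up to $L$ packets. Its duration is still distributed as $X$, and it succeeds or fails as a whole.
- With *speed $\sigma$*, a transmission carries one packet and its duration is distributed as $X/\sigma$.

### C. Age Metrics

Let $U_n(t)$ be the largest stamp of flow $n$ delivered by time $t$, and $V_n(t)$ the largest that has started service. Both include the initial stamp. The age and the Age of Served Information are
$$\Delta_n(t)=t-U_n(t),\qquad \Xi_n(t)=t-V_n(t).$$
Let $\mathcal P_{\rm sym}$ be the set of symmetric, non-decreasing functions $p:[0,\infty)^N\to\mathbb R$. The penalty $p_t\in\mathcal P_{\rm sym}$ may vary with time.

## IV. Multi-flow Update Scheduling

The scheduler is given a partition of the flows into ordered classes, and knows nothing else about future arrivals. Our rules act on a vector $\boldsymbol Z\le\boldsymbol W$ of stamps, which will be $\boldsymbol U$ or $\boldsymbol V$. Flow $n$ is *pending* if $Z_n<W_n$.

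Within a class, rank the flows by decreasing $W_n$, breaking ties by index. *Window $k$* consists of the first $k$ flows, or of the whole class if it has fewer.

**Definition 2.** A *MAF($k$) step* selects a pending flow with the smallest $Z_n$ in window $k$, and sets $Z_n:=W_n$. It does nothing if there is no such flow. A *run of Nested MAF* performs the following steps in every class $\mathcal C$:

- if $\mathcal C$ is declared synchronized, one MAF($|\mathcal C|$) step;
- otherwise, five MAF($k$) steps for each $k=4,4^2,\dots,4^{\lceil\log_4|\mathcal C|\rceil}$.

The *frame* of the run consists of the newest packets of the selected flows. Single flows are always declared synchronized.

The frame size is therefore at most
$$L=\sum_{\mathcal C}\ell_{\mathcal C},\qquad 
\ell_{\mathcal C}=\begin{cases}1,&\mathcal C\text{ synchronized},\\ 5\lceil\log_4|\mathcal C|\rceil,&\text{otherwise.}\end{cases}\tag{1}$$
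For $K$ synchronized classes, $L=K$. For $d$ ordered classes, concavity gives $L\le5d\log_4(4N/d)\le 5d\log_2(2N/d)$. So the better of the two partitions has $L\le5\Lambda$. For example, one ordered class of 1024 flows has $L=25$.

### A. Multiple Flows, Frames, Exponential Service Times

**Definition 3.** In the *preemptive Nested MAF policy* (P-NMAF), all servers carry the frame that a run would produce from the current $\boldsymbol U$ and $\boldsymbol W$. The frame is recomputed after every arrival and delivery.

**Theorem 1.** *Suppose the service times are exponential and the flows are partitioned into ordered classes. Then P-NMAF, which uses frames of size (1), satisfies*
$$\{p_t\circ\boldsymbol\Delta_{\text{P-NMAF}}(t),\,t\ge0\}\le_{\rm st}\{p_t\circ\boldsymbol\Delta_\pi(t),\,t\ge0\}\tag{2}$$
*for all $p_t\in\mathcal P_{\rm sym}$ and all $\pi\in\Pi$.*

*Proof idea.* For each threshold $w$, we count the flows with a delivered stamp of at least $w$. MAF can waste a step on a flow whose newest packet is itself older than $w$. To reach a count of $j$, we use a window of size between $j$ and $4j$, in which at most $4j$ steps are wasted. See Appendix A.

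For one synchronized class, Theorem 1 reduces to [1, Theorem 1] and [2, Corollary 2].

### B. Multiple Flows, Single Packets, Exponential Service Times

Without frames, each transmission performs one step, chosen by a random *mode*. A synchronized class has the single mode MAF($|\mathcal C|$), of weight 1. Every other class keeps an *anchor* $\alpha$, initially $-\infty$, and has these modes:

- MAF($k$), of weight 96, for each window size $k$ in Definition 2.
- *Keep*, of weight 7. It selects a pending flow with the smallest $U_n$ among the flows of the class with $W_n\ge\alpha$.
- *Reset($k$)*, of weight $7/(k(k+1))$ for $k=1,2,\dots$. It sets $\alpha$ to the $k$-th largest $W_n$ in the class (the smallest if $k>|\mathcal C|$) and then acts as Keep.

Let $\sigma$ be the total weight. A class of the second kind contributes $14+96\lceil\log_4|\mathcal C|\rceil$. Hence $\sigma\le22L$, and $\sigma=K$ for $K$ synchronized classes.

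**Definition 4.** The *randomized Nested MAF policy* (R-NMAF) draws an independent mode, with probability proportional to its weight, at time 0 and after each successful transmission. Until the next success, all servers carry the newest packet of the flow that this mode currently selects, or a dummy packet if it selects none. The mode is re-evaluated after each arrival.

**Theorem 2.** *Under the conditions of Theorem 1, R-NMAF with speed $\sigma$ satisfies*
$$\Delta_{[i],\text{R-NMAF}}(t)\le_{\rm st}\Delta_{[i],\pi}(t)\tag{3}$$
*for all $i=1,\dots,N$, all $t\ge0$ and all $\pi\in\Pi$.*

*Proof idea.* Over a long interval, a window very probably receives enough steps to absorb the wasted ones. Over a short interval, a Reset may guess the threshold, and the extra speed makes up for the chance of a wrong guess. See Appendix B.

It follows that, at every time, R-NMAF has no larger an expected penalty $\sum_i g_{i,t}(\Delta_{[i]}(t))$ than any $\pi\in\Pi$, for all non-decreasing $g_{i,t}$. This covers the average age, the maximum age, the mean square age and all sum penalties. Since the policy replicates its packet, $\sigma M$ ordinary servers can replace the $M$ fast ones.

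### C. Multiple Flows, Frames, NBU Service Times

**Definition 5.** In the *non-preemptive Nested MAF policy* (NP-NMAF), whenever a server is free and some flow has $V_n<W_n$, a run is performed on $\boldsymbol V$ and the server sends its frame. Free servers are handled one at a time. If no flow is pending, a free server may idle or send an older packet.

**Theorem 3.** *Suppose the service times are NBU and the flows are partitioned into ordered classes. Then NP-NMAF, which uses frames of size (1), satisfies*
$$\{p_t\circ\boldsymbol\Xi_{\text{NP-NMAF}}(t),\,t\ge0\}\le_{\rm st}\{p_t\circ\boldsymbol\Delta_\pi(t),\,t\ge0\}\tag{4}$$
*for all $p_t\in\mathcal P_{\rm sym}$ and all $\pi\in\Pi$.*

Let $\bar\Delta_\pi=\limsup_{T\to\infty}\frac1{NT}\mathbb E\int_0^T\sum_n\Delta_{n,\pi}(t)\,dt$.

**Theorem 4.** *Under the conditions of Theorem 3,*
$$\bar\Delta_{\text{NP-NMAF}}\le\inf_{\pi\in\Pi}\bar\Delta_\pi+\mathbb E[X].$$

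*Proof idea.* We couple the two systems so that every completed transmission of $\pi$ contains its own run of Nested MAF. Both theorems are proved in Appendix C.

For one synchronized class, the non-preemptive MASIF-LGFS policy of [1] is an instance of Definition 5. Its guarantees thus extend from non-preemptive competitors to all of $\Pi$.

If $a\le X\le b$ for some $a>0$, the frames can be replaced by $\lceil b/a\rceil LM$ ordinary servers. Simulate the $M$ frame servers with timers, and give each packet of a frame its own ordinary server. One timer has at most $\lceil b/a\rceil$ frames in service at once, so enough servers are free. The process $\boldsymbol V$ is unchanged, and the proofs of Theorems 3 and 4 still apply.

### D. Lower Bounds on the Extra Capacity

Here $q=0$. Call a policy *universal on $\mathcal I$ with factor $\lambda\ge1$* if it meets one of the following conditions, for all $\pi\in\Pi$ and all the penalties, ranks and times concerned:

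1. $X$ is exponential, and the policy uses frames of size $\lambda$ and satisfies (2).
2. $X$ is exponential, and the policy uses speed $\lambda$ and satisfies (3).
3. The policy is non-preemptive, uses frames of size $\lambda$ and satisfies (4).

The policy may depend on all of $\mathcal I$.

**Theorem 5.** *Fix $M$ and an NBU service distribution. There is $\kappa>0$ such that, for all $1\le d\le K\le N$, some input has partitions into at most $d$ ordered classes and into at most $K$ synchronized classes, and forces every universal policy to have*
$$\lambda\ge\kappa\min\{K,\;d\log_2(2N/d)\}.$$
*Moreover, as $N\to\infty$, inputs with one ordered class can force $\lambda\ge(\frac12-o(1))\log_2N$. For fixed $K$, inputs with $K$ synchronized classes can force $\lambda\ge K-o(1)$.*

The last result shows why Theorem 2 treats the order statistics separately.

**Theorem 6.** *For exponential service times and every $N$, there is an input with one ordered class with the following property. Any one-packet policy with speed $\sigma$ that satisfies (2) for all $p_t\in\mathcal P_{\rm sym}$ and all $\pi\in\Pi$ has $\sigma\ge N$.*

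*Proof idea.* For Theorem 5, groups of geometrically increasing sizes are updated with geometrically increasing periods. A competitor can concentrate on one scale, while a universal policy must keep up with all of them. Both theorems are proved in Appendix D.

## V. Conclusion and Future Work

For fixed $M$ and service distribution, a capacity factor of order $\min\{K,d\log_2(2N/d)\}$ is sufficient for the guarantees (2)–(4), and necessary in the worst case. The leading constants remain open. For one ordered class, the least frame size lies between $(\frac12-o(1))\log_2N$ and $\frac52\log_2N+5$, and the constant in Theorem 2 is large. We also do not know whether Theorem 2 has an analogue for all NBU distributions.

## Appendix A. Proof of Theorem 1

We begin with three deterministic lemmas. Fix an ordered class $\mathcal C$, a threshold $w$ and a time $t$. For a non-decreasing process $\boldsymbol Z\le\boldsymbol W$ that starts from the initial stamps, let
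$$H_Z(s)=\#\{n\in\mathcal C:Z_n(s)\ge w\}.$$
Write $H_\pi$ when $\boldsymbol Z$ is the vector of stamps delivered by $\pi$. Let $f=H_W(0^-)$. For $i>f$, let $r_i$ be the first time at which $H_W\ge i$, with $r_i=\infty$ if there is none.

A multiset of times is *$j$-adequate* if it has at least $j-i+1$ elements in $[r_i,t]$ for every $i$ with $f<i\le j$.

**Lemma 1 (Necessary Condition).** *If $\pi\in\Pi$ and $H_\pi(t)\ge j$, then for every $f<i\le j$, at least $j-i+1$ successful transmissions of class-$\mathcal C$ packets start and end in $[r_i,t]$.*

*Proof.* Before $r_i$, at most $i-1$ flows of $\mathcal C$ have $W_n\ge w$. Each other flow counted by $H_\pi(t)$ needs its own transmission, of a packet that arrives at $r_i$ or later. ∎

**Lemma 2 (Window Lemma).** *Let $f<j\le k$, and suppose that MAF($k$) steps are applied to $\boldsymbol Z$ at a $j$-adequate multiset of times. Suppose also that $\mathcal C$ is synchronized, or $f\ge1$, or at least $j+k$ of these steps occur in $[r_{f+1},t]$. Then $H_Z(t)\ge j$, whatever other increases $\boldsymbol Z$ undergoes.*

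*Proof.* Call a flow *stale* if $Z_n<W_n<w$, and let $\mathcal O$ be the set of stale flows in window $k$. Since the class is ordered, every jump of $\boldsymbol W$ in $\mathcal C$ after $r_{f+1}$ ends at or above $w$. So no flow becomes stale after that time. A stale flow also cannot move up the ranking while it stays stale. Hence $\mathcal O$ only shrinks during $[r_{f+1},t]$, and $|\mathcal O|\le k$.

In the first two cases of the hypothesis, $\mathcal O$ is empty on this interval. If $\mathcal C$ is synchronized, all its flows have $W_n\ge w$ from $r_{f+1}$ on. If $f\ge1$, every jump since time 0 ends at or above $w$, so a flow with $W_n<w$ has never been pending.

Suppose that $H_Z(t)<j$. Classify each MAF($k$) step in $[r_{f+1},t]$ as

- *useful*, if it selects a flow with $Z_n<w\le W_n$;
- *wasted*, if it selects a stale flow;
- *void*, otherwise.

A useful step increases $H_Z$, so there are at most $j-f-1$ of them. A wasted step removes a flow from $\mathcal O$. In the first two cases there are no wasted steps, and adequacy gives at least $j-f$ steps. In the third case there are at most $k$ wasted steps among at least $j+k$. In all cases, some step is void.

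Let the last void step occur at time $s$. At that step, window $k$ has no pending flow with $Z_n<w$. Thus $\mathcal O$ is empty, and all later steps up to time $t$ are useful. Also, the first $\min\{k,H_W(s)\}$ flows in the ranking have $W_n\ge w$, and therefore $Z_n\ge w$. Since $H_Z(s)<j\le k$, it follows that $H_Z(s)=H_W(s)<j$.

Put $i=H_W(s)+1$. Then $f<i\le j$ and $r_i>s$, so at least $j-i+1$ useful steps follow. This gives $H_Z(t)\ge j$, a contradiction. ∎

**Lemma 3 (Sample-path Comparison).** *Let runs of Nested MAF be applied to $\boldsymbol Z$. Suppose that each successful transmission of $\pi\in\Pi$, occupying an interval $[\tau,\nu]$, can be assigned a distinct run in $[\tau,\nu]$. Then $Z_{[i]}(t)\ge U_{[i],\pi}(t)$ for all $i$ and $t$.*

*Proof.* Fix $\mathcal C,w,t$ and let $j=H_\pi(t)$. We claim that $H_Z(t)\ge j$. This is clear if $j=f$. Otherwise, the run times are $j$-adequate by Lemma 1.

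For a synchronized class, apply Lemma 2 with $k=|\mathcal C|$. Any other class has a window size $k$ with $j\le k\le4j$. If $f=0$, there are at least $j$ runs in $[r_1,t]$, and they contain at least $5j\ge j+k$ MAF($k$) steps. So Lemma 2 applies whether or not $f=0$.

Summing over the classes gives $\#\{n:Z_n(t)\ge w\}\ge\#\{n:U_{n,\pi}(t)\ge w\}$ for every $w$. Take $w=U_{[i],\pi}(t)$. ∎

*Proof of Theorem 1.* Let $\mu=1/\mathbb E[X]$. Give each server an independent Poisson process of rate $\mu$, and mark each point successful with probability $1-q$. In both systems, let a transmission in progress end at the next point of its server, with the marked outcome. By memorylessness, both systems have the correct law.

At each successful point, P-NMAF changes $\boldsymbol U$ by one run, which may be empty. Each successful transmission of $\pi$ ends at its own such point. Lemma 3 gives $\Delta_{[i],\text{P-NMAF}}(t)\le\Delta_{[i],\pi}(t)$ for all $i$ and $t$, almost surely. Since $p_t$ is symmetric and non-decreasing, (2) follows. ∎

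## Appendix B. Proof of Theorem 2

Choose the time unit so that $M\mu(1-q)=1$. The successful transmissions of R-NMAF, including the dummy ones, end at the points of a Poisson process of rate $\sigma$. By independent marking, the modes act at independent Poisson processes whose rates are their weights. In particular, different classes evolve independently.

**Lemma 4 (Single-class Comparison).** *Fix $\mathcal C,w,t$ and $j>f$. Let $\beta$ be the probability that a Poisson process of rate 1 is $j$-adequate. Under R-NMAF, $\Pr[H_U(t)\ge j]\ge\beta$.*

*Proof.* We may assume $\beta>0$, so that $j\le|\mathcal C|$ and $r_j\le t$. If $\mathcal C$ is synchronized or $f\ge1$, apply Lemma 2 to a mode MAF($k$) with $k\ge j$, whose rate is at least 1. Otherwise, put $x=t-r_1$.

*Case 1: $x\ge j/13$.* Take a window size $k$ with $j\le k\le4j$. Split its process into independent processes of rates 1, 1 and 94. By Lemma 2, it suffices that one of the first two is $j$-adequate and that the third has at least $5j$ points in $[r_1,t]$.

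Let $Q$ be the number of those points. Since $\beta\le1-e^{-x}$ and $65\ln2<46$,
$$\Pr[Q<5j]\le2^{5j-1}\,\mathbb E[2^{-Q}]=2^{5j-1}e^{-47x}\le\frac{e^{-x}}2\le\frac{1-\beta}2 .$$
Therefore
$$\Pr[H_U(t)\ge j]\ge\beta(2-\beta)\,\frac{1+\beta}2\ge\beta .$$

*Case 2: $x<j/13$.* The Keep and Reset steps together form a Poisson process of rate 14. Let $\mathcal E$ be the event that its last $j$ points up to time $t$, say $\tau_1<\dots<\tau_j$, exist and satisfy the following:

- $\tau_i\ge r_i$ for all $i$;
- the step at $\tau_1$ is Reset($k$) with $k=\min\{j,H_W(\tau_1)\}$;
- the other $j-1$ steps are Keep.

On $\mathcal E$, the anchor is constant on $[\tau_1,t]$ and $\alpha\ge w$. We claim that at least $i$ flows of $\mathcal C$ have $W_n(\tau_i)\ge\alpha$. This is clear if $k=j$. If $k=H_W(\tau_1)$, the conditions $W_n\ge\alpha$ and $W_n\ge w$ agree at time $\tau_1$. They continue to agree, because in an ordered class every later jump ends at or above $\alpha$. The claim then follows from $\tau_i\ge r_i$.

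So if $H_U<i$ just before $\tau_i$, the step at $\tau_i$ selects a flow with $U_n<w\le W_n$. By induction, $H_U(\tau_i)\ge i$. Hence $\mathcal E$ implies $H_U(t)\ge j$.

For a Poisson process of rate $\rho$, the last $j$ points up to time $t$ have density $\rho^je^{-\rho(t-\tau_1)}$. For $\rho=1$, its integral over the region $\{\tau_i\ge r_i\text{ for all }i\}$ is $\beta$. On that region, the density for $\rho=14$ is larger by a factor of at least $14^je^{-13x}\ge(14/e)^j$. Given the points, the required modes have probability at least $2^{-j}/(j(j+1))$. Thus
$$\Pr[\mathcal E]\ge\beta\,\frac{(7/e)^j}{j(j+1)}\ge\beta .$$
The last inequality holds for $j=1,2$ because $7/e>2.5$. It extends to all $j$ because $(j+2)/j\le2$ for $j\ge2$. ∎

*Proof of Theorem 2.* Construct $\pi$ from independent marked Poisson processes of rate $\mu$, one for each pair of a server and a class. A transmission ends at the next point of the process for its server and class. By memorylessness, this gives the correct law. The successful points of the classes then form independent Poisson processes of rate 1.

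Fix $w$ and $t$. Let $J_{\mathcal C}$ be the largest $j\ge f$ for which the successful points of class $\mathcal C$ are $j$-adequate. These variables are independent, and $H_\pi(t)\le J_{\mathcal C}$ by Lemma 1. Since $j$-adequacy implies $(j-1)$-adequacy, Lemma 4 gives $J_{\mathcal C}\le_{\rm st}H_U(t)$. Summing over the independent classes,
$$\#\{n:U_{n,\pi}(t)\ge w\}\le\sum_{\mathcal C}J_{\mathcal C}\le_{\rm st}\#\{n:U_{n,\text{R-NMAF}}(t)\ge w\}.$$
Finally, $\Delta_{[i]}(t)\le t-w$ holds exactly when at least $N-i+1$ flows have $U_n(t)\ge w$. This proves (3). ∎

## Appendix C. Proofs of Theorems 3 and 4

Write $P$ for NP-NMAF. A run does nothing when no flow is pending, so at such times we may insert any number of empty runs. With this convention, every service completion in $P$ is followed at once by its own run.

**Lemma 5 (Coupling Lemma).** *For NBU service times and any $\pi\in\Pi$, the policies $P$ and $\pi$ can be coupled so that each completed transmission of $\pi$ contains a distinct run of $P$.*

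*Proof.* Let $P$ evolve, and build $\pi$ alongside it, with an independent seed for its random decisions. At equal times, $P$ acts first. Suppose that $\pi$ starts a transmission on server $m$ at time $\tau$. Let $R$ be the remaining service time of server $m$ in $P$, with $R=0$ if it is idle. Let $\mathcal G$ consist of the history of $P$ up to $\tau$, the seed, and the auxiliary variables used so far.

By the NBU property, the conditional distribution function $B$ of $R$ given $\mathcal G$ satisfies $B\ge F$, where $F=1-\bar F$. Draw a new uniform variable $\xi$ on $[0,1]$, and give the transmission of $\pi$ the duration
$$Y=F^{-1}(\zeta),\qquad \zeta=B(R^-)+\xi\,[B(R)-B(R^-)].$$
Given $\mathcal G$, the variable $\zeta$ is uniform, and $Y\ge B^{-1}(\zeta)=R$ almost surely.

We check that $\pi$ has the correct law. The value of $Y$ is determined by time $\tau+R\le\tau+Y$. So the history of $\pi$ up to any time is a function of the history of $P$ up to that time, the seed and the uniforms. It reveals nothing about the future of $P$. In particular, $\tau$ is a stopping time, and given $\mathcal G$ the remaining service times in $P$ are independent, with their usual residual laws.

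The durations of the other ongoing transmissions of $\pi$ are functions of $\mathcal G$ and of the remaining times on servers other than $m$. Hence $Y$ is distributed as $X$, independently of the history of $\pi$ and of those durations. The duration drawn for an aborted transmission is never used again. These are exactly the dynamics of $\pi$.

Now consider a completed transmission, occupying $[\tau,\tau+Y]$. If $R=0$, no flow is pending in $P$, and we assign it a newly inserted empty run at $\tau$. If $R>0$, we assign it the run that follows the completion on server $m$ at time $\tau+R\in(\tau,\tau+Y]$. These half-open intervals are disjoint on each server, so the assigned runs are distinct. ∎

*Proof of Theorem 3.* Under the coupling of Lemma 5, apply Lemma 3 with $\boldsymbol Z=\boldsymbol V_P$. It gives $\Xi_{[i],P}(t)\le\Delta_{[i],\pi}(t)$ for all $i$ and $t$, almost surely. This implies (4). ∎

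*Proof of Theorem 4.* Fix a flow $n$. Let the $k$-th transmission of $P$ have duration $X_k$. Let $\delta_k$ be the increase of $V_n$ at its start, with $\delta_k=0$ if it does not start by time $T$.

For each level $y$ crossed by this increase, $U_n<y\le V_n$ holds for at most $X_k$ time units. Integrating over $y$,
$$\int_0^T[\Delta_n(t)-\Xi_n(t)]\,dt\le\sum_k\delta_kX_k .$$
The variable $X_k$ is independent of $\delta_k$, and $\sum_k\delta_k\le T-U_n(0^-)$. So the expectation of the integral is at most $\mathbb E[X]\,(T-U_n(0^-))$. Average over $n$, apply (4) to the average age, divide by $T$, and let $T\to\infty$. ∎

## Appendix D. Proofs of Theorems 5 and 6

Choose the time unit so that $\mathbb E[X]=M$. A packet is *credited* when it is delivered under conditions 1 and 2 of Section IV-D, and when it starts service under condition 3. Initial stamps count as credited. The function $\#\{n:\Delta_n>t-w\}$ belongs to $\mathcal P_{\rm sym}$ and is a sum over order statistics. Therefore every universal policy has the following property.

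(∗) For all $w$, $t$ and $\pi\in\Pi$, the expected number of flows credited with a stamp $\ge w$ by time $t$ is at least $\mathbb E\,\#\{n:U_{n,\pi}(t)\ge w\}$.

**Lemma 6 (Multi-scale Input).** *For every $\varepsilon\in(0,\frac12)$ there is an integer $h\ge2$, depending only on $\varepsilon$, $M$ and the law of $X$, with the following property. Let $b\ge2$ and $D,G\ge1$ be integers, and let $N\ge Dhb^{G-1}$. Then some input with $N$ flows, $D$ ordered classes and $DG$ synchronized classes forces*
$$\lambda\ge DG\,\frac{1-\varepsilon-1/b}{1+\varepsilon}.$$

*Proof.* Let $\mathcal N(s)$ count the renewals in $(0,s]$ of $M$ independent renewal processes with increments distributed as $X$. Then $\mathcal N(s)/s\to1$ almost surely and in mean. If $M$ initially free servers work through $k$ packets without idling, they deliver at least $\min\{\mathcal N(k-1),k-M\}$ of them within time $k-1$. Non-preemptive servers start at most $M+\mathcal N(k)$ transmissions in $[0,k]$. With exponential service times, any policy completes at most $k$ transmissions in $[0,k]$ on average, or $\lambda k$ at speed $\lambda$. We can therefore choose $h$ so that, for all integers $k\ge h$:

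(a) a policy in $\Pi$ with free servers can deliver on average at least $(1-\varepsilon)k$ of $k$ given packets within time $k-1$;

(b) a universal policy with factor $\lambda$ is credited on average with at most $\lambda(1+\varepsilon)k$ packets in $[0,k]$.

*The input.* Put $h_0=0$, $h_g=hb^{g-1}$ for $g\ge1$, and $T=h_G$. Each class $c=0,\dots,D-1$ consists of groups $g=1,\dots,G$, where group $g$ has $h_g-h_{g-1}$ flows. Any remaining flows join group $G$ of class 0. All flows of class $c$ have initial stamp $-1-c(T+1)$. At every multiple $a$ of $h_g$ in $[0,T)$, each flow of group $g$ in class $c$ receives a packet with stamp
$$w(c,g,a)=a-\frac g{G+1}-c(T+1).$$
Every group is synchronized. Every class is ordered, since this stamp exceeds $a-1-c(T+1)$, which bounds all earlier stamps of the class. All stamps of class $c$ lie below the initial stamp of class $c-1$.

*Counting credits.* Fix $(c,g,a)$, and let $w=w(c,g,a)$ and $t=a+h_g-1$. The flows of the classes before $c$ have stamps above $w$ from the start. Let $N_0$ be their number. The flows of later classes never reach $w$. The groups $g'>g$ of class $c$ do not reach $w$ by time $t$, because they have no arrival in $(a,t]$.

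Let $\pi$ idle until time $a$, and then send $h_g$ of the packets that have just arrived for groups $1,\dots,g$ of class $c$. All these packets have stamps $\ge w$. By (a), the expected count of $\pi$ in (∗) is at least $N_0+(1-\varepsilon)h_g$.

Groups $1,\dots,g-1$ contain only $h_{g-1}\le h_g/b$ flows. By (∗), a universal policy must therefore be credited by time $t$, on average, with at least $(1-\varepsilon-1/b)h_g$ of the packets that arrived at time $a$ for group $g$ of class $c$.

Different triples $(c,g,a)$ concern different packets, and each pair $(c,g)$ has $T/h_g$ values of $a$. Summing and using (b),
$$DGT(1-\varepsilon-1/b)\le\lambda(1+\varepsilon)T. \qquad∎$$

*Proof of Theorem 5.* Take $\varepsilon=\frac18$ and $b=2$, so that Lemma 6 gives $\lambda\ge DG/3$. Write $\Lambda=\min\{K,d\log_2(2N/d)\}$. If $N<h$, then $\lambda\ge1\ge\Lambda/h$ on any synchronized input. Otherwise, set
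$$D=\min\{d,\lfloor N/h\rfloor\},\qquad G_0=1+\Big\lfloor\log_2\frac N{Dh}\Big\rfloor,\qquad G=\min\{\lfloor K/D\rfloor,G_0\}.$$
Then $D\le d$, $DG\le K$ and $Dh2^{G-1}\le N$. Moreover,
$$D\lfloor K/D\rfloor\ge\frac K2,\qquad D\ge\frac d{2h},\qquad\log_2\frac{2N}d\le G_0(2+\log_2h).$$
Hence $\lambda\ge\Lambda/(6h(2+\log_2h))$.

For the second claim, take $D=1$, $b=2$ and $G=1+\lfloor\log_2(N/h)\rfloor$, with $\varepsilon$ arbitrarily small. For the third, take $D=1$ and $G=K$, with $\varepsilon$ and $1/b$ arbitrarily small. ∎

*Proof of Theorem 6.* Give flow $n$ the initial stamp $u_n=n-2N$ and one packet with stamp $w_n=n-N$, arriving at time 0. These flows form an ordered class. Let $\mathcal E_n$ be the event that, at time $t$, some flow has a delivered stamp $\ge w_n$ and at least $N-n+1$ flows have delivered stamps $>u_n$. The indicator of its complement is a symmetric, non-decreasing function of the ages.

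The policy that replicates the packet of flow $n$ on all servers achieves $\mathcal E_n$ with probability $1-e^{-t}$. A policy satisfying (2) must do at least as well for every $n$.

With no delivery, no $\mathcal E_n$ occurs. With exactly one delivery, say of flow $m$, the first condition of $\mathcal E_n$ requires $m\ge n$ and the second requires $m\le n$. So only $\mathcal E_m$ occurs. At speed $\sigma$, the number of deliveries by time $t$ is stochastically at most Poisson with mean $\sigma t$. Hence
$$N(1-e^{-t})\le\sum_{n=1}^N\Pr[\mathcal E_n]\le\sigma t+\frac{N(\sigma t)^2}2 .$$
Dividing by $t$ and letting $t\downarrow0$ gives $\sigma\ge N$. ∎
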